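# Uncertainty principles for Pauli and Wigner ranks with quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu proved three uncertainty principles relating the rank, Pauli rank and Wigner rank of an $n$-qudit state, and left open the effect of a quantum memory. We extend all three to a system $A$ with memory $B$, and strengthen them. For every local dimension $d$ we prove
$$S_{\max}(A|B)+\log\frac{\chi+h}{2}\ge n\log d .$$
Here $\chi$ is the Pauli rank of $A$ conditioned on $B$ (or, for odd $d$, the Wigner rank), and $h$ is the largest divisor of $d^{2n}$ not exceeding $\chi$. When $d$ is a power of a prime $p$, equality is attained at every $\chi=ap^j\le d^{2n}$ with $a<p$ odd, provided $\chi\ge d^n$ in the Wigner case. For qubits and qutrits we find the exact minimum of $S_{\max}(A|B)$ under every upper bound on the Pauli rank. For larger primes we find it on explicit intervals, with some gaps remaining. The proofs rest on an uncertainty principle for matrix-valued functions on finite abelian groups, which contains the Cauchy–Davenport theorem.

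## I. Introduction

A stabilizer state is as sparse in the Pauli basis as its rank allows. The number of nonzero Pauli coefficients, called the Pauli rank, is therefore a natural measure of non-stabilizerness, and it appears in classical simulation algorithms [1]. In odd dimension, the support size of the discrete Wigner function [2] plays a similar role. This Wigner rank bounds the cost of direct fidelity estimation [3].

Bu [4] expressed the extremality of stabilizer states through three uncertainty principles for the Pauli rank $\chi_P$ and the Wigner rank $\chi_W$:
$$\operatorname{Rank}(\rho)\,\chi_P\ge d^n,\qquad \operatorname{Rank}(\rho)\,\chi_W\ge d^n,\qquad \chi_P\chi_W\ge d^{2n}. \tag{1}$$
That paper asks how they change in the presence of a quantum memory, as Berta et al. [5] determined for entropic uncertainty relations.

Inequalities of this multiplicative type go back to Donoho and Stark [6]. Versions involving ranks are surveyed in [7]. On $\mathbb Z_p$, Biró and Tao found the much stronger additive bound $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge p+1$ [8, 9], which Meshulam extended to finite abelian groups [10]. Supports of characteristic functions of pure states are covered by [11, 12], and entropic relations for the Wigner function by [13]. These works do not treat a memory. The closest result we know comes from index coding: Blasiak, Kleinberg and Lubetzky [14] obtained the analogue of our Pauli bound when the support is an interval in a cyclic group.

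We show that the multiplicative bounds survive the addition of a memory, while the additive bound fails even for one memory qubit. The correct inequality lies between them. It has the form of the Cauchy–Davenport and Kneser theorems on sumsets [15], and it improves the direct extension of (1) by a factor that approaches two for large primes. In prime-power dimension, states built from arithmetic progressions of cosets attain it.

## II. Preliminary

Let $A$ consist of $n$ qudits of dimension $d\ge2$, and put $N=d^n$. The memory $B$ has arbitrary finite dimension. For $x=(u,v)\in V^n=\mathbb Z_d^n\times\mathbb Z_d^n$, the Pauli operator $w(x)$ equals $Z^uX^v$ up to a phase, with $w(0)=I$. Thus $w(x)w(y)$ is a phase times $w(x+y)$, and $\operatorname{Tr}[w(x)^\dagger w(y)]=N\delta_{xy}$.

For odd $d$ we fix the phases as in [2] and set $T(x)=w(x)T(0)w(x)^\dagger$, where $T(0)|z\rangle=|{-z}\rangle$. Up to phases, $T(x)=w(2x)T(0)$ and $T(u,v)|z\rangle=|2v-z\rangle$.

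For a state $\rho_{AB}$, the characteristic and Wigner functions of $A$ take values in the operators on $B$:
$$\Xi(x)=\operatorname{Tr}_A[(w(x)^\dagger\otimes I)\rho_{AB}],\qquad W(x)=\tfrac1N\operatorname{Tr}_A[(T(x)\otimes I)\rho_{AB}].$$
They are related by the symplectic Fourier transform. From now on, $\chi_P$ and $\chi_W$ denote the sizes of their supports. So $\chi_P$ counts the Pauli operators whose expectation is nonzero after conditioning on some measurement outcome on $B$. The support of $\Xi$ contains $0$ and is invariant under $x\mapsto-x$.

Let $\Pi$ be the projector onto the support of $\rho_{AB}$. Renner's conditional max-entropy [16] satisfies
$$S_{\max}(A|B):=\log\|\operatorname{Tr}_A\Pi\|_\infty\ \ge\ \log\frac{\operatorname{Rank}(\rho_{AB})}{\operatorname{Rank}(\rho_B)}, \tag{2}$$
because $\operatorname{Tr}_A\Pi$ has trace $\operatorname{Rank}(\rho_{AB})$ and the same support as $\rho_B$. For trivial $B$, these quantities reduce to those of [4].

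For a finite abelian group $G$ and $s\ge1$, let $h_G(s)$ be the largest divisor of $|G|$ not exceeding $s$. We write $h=h_{V^n}$. If $d$ is a power of a prime $p$, then $h(s)$ is the largest power of $p$ not exceeding $s$, for $s\le d^{2n}$.

## III. Main results

We first state the lower bounds and then give the states that attain them. The lower bounds are proved in the Appendix.

***Uncertainty principles with memory.*** We begin with the Pauli rank.

**Theorem 1 (Pauli rank with memory).** For every $d\ge2$ and every state $\rho_{AB}$,
$$\frac{\operatorname{Rank}(\rho_{AB})}{\operatorname{Rank}(\rho_B)}\ge\frac{2d^n}{\chi_P+h(\chi_P)},\quad\text{and hence}\quad S_{\max}(A|B)+\log\frac{\chi_P+h(\chi_P)}2\ge n\log d. \tag{3}$$
If $d$ is a power of a prime $p$, then both inequalities are attained at every value $\chi_P=ap^j\le d^{2n}$ with $a<p$ odd.

Since $h(s)\le s$, this implies $S_{\max}(A|B)+\log\chi_P\ge n\log d$. It is strictly stronger unless $\chi_P$ divides $d^{2n}$.

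**Theorem 2 (Wigner rank with memory).** For odd $d$, the inequalities (3) hold with $\chi_W$ in place of $\chi_P$. If $d$ is a power of an odd prime $p$, then both are attained at every value $\chi_W=ap^j\in[d^n,d^{2n}]$ with $a<p$ odd.

Without memory, the Wigner principle in (1) is tight only at $\chi_W=d^n$ [4]. With memory the conditional entropy can be negative, and there are extremal states all the way up to $\chi_W=d^{2n}$.

In the third principle, correlations with the memory raise the bound. Let $R$ be the operator Schmidt rank of $\rho_{AB}$, which is the dimension of the span of the operators $\Xi(x)$.

**Proposition 3.** For odd $d$ and every state $\rho_{AB}$,
$$\chi_P\chi_W\ge R\,d^{2n},\qquad \big(\chi_P+h(\chi_P)\big)\chi_W\ge(R+1)\,d^{2n}. \tag{4}$$
If $d$ is an odd prime, then the second inequality is attained at every value $\chi_P=ad^j<d^n$ with $a<d$ odd.

| Quantities | Principle with memory | Dimension |
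|---|---|---|
| $S_{\max}$, $\Xi$ | $S_{\max}(A\vert B)+\log\frac{\chi_P+h(\chi_P)}2\ge n\log d$ | all $d$ |
| $S_{\max}$, $W$ | $S_{\max}(A\vert B)+\log\frac{\chi_W+h(\chi_W)}2\ge n\log d$ | odd $d$ |
| $\Xi$, $W$ | $(\chi_P+h(\chi_P))\,\chi_W\ge(R+1)\,d^{2n}$ | odd $d$ |

Table I. The three principles in the presence of a memory.

***A matrix form of the Cauchy–Davenport theorem.*** Theorems 1 and 2 follow from a general inequality. We expand a matrix-valued function on a finite abelian group $G$ in characters, as $\Phi(x)=\sum_{\xi\in\hat G}\xi(x)\hat\Phi(\xi)$. Call $\Phi$ *nondegenerate* if the matrices $\Phi(x)$ have no common nonzero null vector on the left, and none on the right.

**Theorem 4 (General result).** Let $\Phi:G\to\mathbb C^{l\times k}$, with $k,l\ge1$, be nondegenerate and vanish outside $S\subseteq G$. Then
$$\sum_{\xi\in\hat G}\operatorname{Rank}\hat\Phi(\xi)\ \ge\ \frac{(k+l)\,|G|}{|S|+h_G(|S|)}. \tag{5}$$

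To see the link with sumsets, take nonempty $C,D\subseteq G$ and let $\Phi(x)_{yz}=\delta_{y+z,x}$ for $y\in C$, $z\in D$. Every $\hat\Phi(\xi)$ has rank one, so (5) gives
$$|C+D|\ge|C|+|D|-h_G(|C+D|).$$
This is the Cauchy–Davenport theorem for $G=\mathbb Z_p$, and a weak form of Kneser's theorem in general. Tao [8] also derived Cauchy–Davenport from an uncertainty principle.

***Optimality.*** The next three examples prove the equality claims above. Write $a=2c-1$.

**Example: Difference sets.** Given a nonempty $C\subseteq V^n$, let $B$ have orthonormal basis $\{|x\rangle\}_{x\in C}$, and put
$$M=\sum_{x\in C}w(x)\otimes|x\rangle,\qquad \rho_C=\frac{MM^\dagger}{N|C|}=\frac1{N|C|}\sum_{x,y\in C}w(x)w(y)^\dagger\otimes|x\rangle\langle y|.$$
Since $M^\dagger M=|C|I$, the support projector is $\Pi=MM^\dagger/|C|$. It has rank $N$, and $\operatorname{Tr}_A\Pi=(N/|C|)I$. Thus (2) is an equality, and
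$$\chi_P=|C-C|,\qquad S_{\max}(A|B)=\log(N/|C|).$$

Now let $d$ be a power of $p$, and choose a subgroup $H$ of order $p^j$. If $c=1$, take $C=H$. Otherwise choose $g$ of order $p$ modulo $H$ and take $C=H+\{0,g,\dots,(c-1)g\}$. Then $|C|=cp^j$ and $|C-C|=ap^j$, so equality holds in (3).

For one qudit of prime dimension, $C=\{(u,0):0\le u<c\}$ gives
$$\rho_C=\frac1d\sum_{z}|z\rangle\langle z|\otimes|\phi_z\rangle\langle\phi_z|,\qquad |\phi_z\rangle=\frac1{\sqrt c}\sum_{u=0}^{c-1}e^{2\pi i uz/d}|u\rangle. \tag{6}$$
Here $A$ is classical. Without memory, the additive principle [8] forces a diagonal state with $\chi_P=3$ to have $S_{\max}\ge\log(d-2)$. With one memory qubit ($c=2$), the state (6) has $\chi_P=3$ and $S_{\max}(A|B)=\log(d/2)$.

**Example: Sumsets.** For odd $d$ and nonempty $D\subseteq\mathbb Z_d^n$, consider the pure state $|D|^{-1/2}\sum_{z\in D}|z\rangle_A|z\rangle_B$. Its Wigner function is nonzero at $(u,v)$ exactly when $2v\in D+D$. Again (2) is an equality, and
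$$\chi_W=N|D+D|,\qquad S_{\max}(A|B)=-\log|D|.$$
A progression of $c$ cosets of a subgroup of order $p^j/N$, chosen as above, gives equality in Theorem 2.

**Example: The third principle.** Let $d$ be an odd prime and $j<n$. Tensor the state (6) with $j$ qudits in the state $|0\rangle$ and $n-j-1$ maximally mixed qudits. The Wigner function of (6) is $W(u,v)=d^{-2}|\phi_v\rangle\langle\phi_v|$. Hence $\chi_P=ad^j$, $\chi_W=d^{2n-j}$ and $R=a$, which is equality in the second bound of (4).

In prime dimension, the difference-set states remain optimal when a larger Pauli rank is allowed.

**Theorem 5 (Exact trade-off).** Let $d$ be prime and $0\le j<2n$. Let $s(\chi)$ be the infimum of $S_{\max}(A|B)$ over all memories and all states with $\chi_P\le\chi$.

1. If $d=2$ and $2^j\le\chi<2^{j+1}$, then $s(\chi)=(n-j)\log2$.
2. If $d$ is odd, $1\le c\le(d-1)/2$ and $(2c-1)d^j\le\chi\le2c(1+d+\dots+d^j)$, then $s(\chi)=(n-j)\log d-\log c$.

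In both cases the infimum is attained.

Theorem 1 also gives $s(d^{2n})=-n\log d$. So $s$ is determined at every integer when $d=2$ or $3$.

**Example: Quantum codes.** Let $d$ be prime, and let $P$ project onto any $n$-qudit code of dimension $k\le d$. Then
$$\#\{x:Pw(x)P\ne0\}\ge\min(d,2k-1)\,d^n.$$
Indeed, the left side is $\chi_P$ for a purification of $P/k$, so (3) gives $\chi_P+h(\chi_P)\ge2kN$. If $\chi_P<dN$, then $h(\chi_P)\le N$, and the claim follows. The code spanned by $|z,0,\dots,0\rangle$, $0\le z<k$, attains the bound.

***Prescribed support.*** For a fixed Pauli support, the optimal rank ratio is a known graph parameter. The *projective rank* $\xi_f(\Gamma)$ of a graph [17] is the infimum of $m/k$ over all assignments of $k$-dimensional subspaces of $\mathbb C^m$ to its vertices in which adjacent vertices receive orthogonal subspaces.

**Proposition 6.** Let $d\ge2$ and $0\in S=-S\subseteq V^n$. Let $\Gamma_S$ join $x,y\in V^n$ when $x-y\notin S$. Then
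$$\inf_{\operatorname{Supp}(\Xi)\subseteq S}\frac{\operatorname{Rank}(\rho_{AB})}{\operatorname{Rank}(\rho_B)}=\frac{\xi_f(\Gamma_S)}{d^n}. \tag{7}$$

The right side depends only on the additive structure of $S$. Once a memory is allowed, it no longer matters which Pauli operators in $S$ commute.

## IV. Conclusion and Discussion

With a quantum memory, the uncertainty principles for the Pauli and Wigner ranks become sumset inequalities. Their extremizers include states built from subgroups and from arithmetic progressions of cosets.

The exact trade-off is not settled everywhere. For primes $d\ge5$ and $j\ge1$, Theorem 5 omits the ranges $2c(1+\dots+d^j)<\chi<(2c+1)d^j$. There, Theorem 1 and the examples locate $s(\chi)$ within an interval of length less than $\log(1+1/c)$. By Lee's theorem on small difference sets [18], no state $\rho_C$ improves on our examples in these ranges, and we expect that no other state does. We also make no general claim of sharpness when $d$ has two distinct prime factors.

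The gain in (3) does not extend to every entropy. For a prime $d\ge5$, the state $\frac1d\big(I+\frac{Z+Z^\dagger}{2\cos(\pi/d)}\big)$ has $\chi_P=3$ and an eigenvalue above $2/d$, so (3) fails for the min-entropy. We do not know whether it holds for the von Neumann conditional entropy.

## Appendix A: The uncertainty principle for matrix-valued functions

We use two classical facts.

*Chebotarev's theorem* (see [8]). For prime $p$, a nontrivial linear combination of $m$ distinct characters of $\mathbb Z_p$ has at most $m-1$ zeros.

*Hopf's lemma* [19]. If a bilinear map $\mathbb C^l\times\mathbb C^k\to\mathbb C^e$ is nonzero on every pair of nonzero vectors, then $e\ge k+l-1$. This holds because the Segre variety has dimension $k+l-2$, so it meets the intersection of any $k+l-2$ hyperplanes.

For $S\subseteq G$ and $Y\subseteq\hat G$, let $\mathcal F_G(S,Y)$ be the space of scalar functions that vanish outside $S$ and are linear combinations of characters in $Y$. The induction in the next lemma is modeled on Meshulam's [10].

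**Lemma 7.** Let $e=\dim\mathcal F_G(S,Y)$. Then
$$e\,|G|\le|S||Y|. \tag{A1}$$
If $e\ge1$, then also
$$(e+1)\,|G|\le\big(|S|+h_G(|S|)\big)|Y|. \tag{A2}$$

*Proof.* Let $P$ be multiplication by $1_S$, and let $Q$ be the orthogonal projector onto the span of $Y$. The positive operator $PQP$ fixes $\mathcal F_G(S,Y)$ pointwise and has trace $|S||Y|/|G|$. This proves (A1).

We prove (A2) by induction on $|G|$. For $|G|=1$ both sides equal $2$. Otherwise choose a subgroup $K$ of prime index $p$ and an element $g\notin K$. Order $0,\dots,p-1$ as $t_1,\dots,t_p$ so that the sets
$$S_i=\{y\in K:t_ig+y\in S\}$$
have sizes $s_1\le\dots\le s_p$. Let $Y_i$ be the set of characters of $K$ with at least $i$ extensions in $Y$, and let $m_i=|Y_i|$. Then
$$m_1\ge\dots\ge m_p,\qquad \sum_i s_i=|S|,\qquad\sum_i m_i=|Y|.$$

Take $f=\sum_{\xi\in Y}c_\xi\xi\in\mathcal F_G(S,Y)$. The coefficient of a character $\eta\in\hat K$ in the function $y\mapsto f(tg+y)$ is
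$$\sum_{\xi\in Y,\ \xi|_K=\eta}c_\xi\,\xi(g)^t .$$
The numbers $\xi(g)$ in this sum are a common nonzero constant times distinct $p$-th roots of unity. Suppose that $f$ vanishes on the first $i-1$ cosets. Then the sum vanishes at $t_1,\dots,t_{i-1}$. If $\eta\notin Y_i$, it has at most $i-1$ terms, so it vanishes for all $t$ by Chebotarev's theorem. The restriction of $f$ to the $i$-th coset therefore lies in $\mathcal F_K(S_i,Y_i)$. Restricting to the cosets one after another gives
$$e\le\sum_i e_i,\qquad e_i=\dim\mathcal F_K(S_i,Y_i).$$

Let $b$ be the first index with $e_b\ge1$, and put $q=h_K(s_b)\le s_b$. Applying the induction hypothesis to $e_b$ and (A1) to the later terms, we get
$$(e+1)|K|\le q\,m_b+\sum_{i\ge b}s_im_i. \tag{A3}$$
For any nondecreasing sequence $(a_i)_{i=1}^p$, Chebyshev's sum inequality gives $\sum_i a_im_i\le\frac1p(\sum_i a_i)|Y|$.

Suppose first that $b=1$. Take $a_i=s_i$ and use $m_1\le|Y|$. The right side of (A3) is then at most $(pq+|S|)|Y|/p$. The number $pq$ divides $|G|$ and satisfies $pq\le ps_1\le|S|$. Hence $pq\le h_G(|S|)$.

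Suppose instead that $b\ge2$. Use $m_b\le m_{b-1}$ and the nondecreasing sequence $(0,\dots,0,q,s_b,\dots,s_p)$, with $q$ in position $b-1$. The right side of (A3) is then at most $(q+|S|)|Y|/p$, and $q\le h_G(|S|)$.

In both cases, multiplying by $p$ gives (A2). ∎

**Theorem 4 (restated).** A nondegenerate $\Phi:G\to\mathbb C^{l\times k}$ that vanishes outside $S$ satisfies (5).

*Proof.* We fix $S$ and use induction on $k+l$. There are two cases, and the first includes $k=l=1$.

*Case 1: the function $x\mapsto\alpha^T\Phi(x)\beta$ is nonzero for all nonzero $\alpha\in\mathbb C^l$ and $\beta\in\mathbb C^k$.* Put $Y=\{\xi:\hat\Phi(\xi)\ne0\}$. All these functions lie in $\mathcal F_G(S,Y)$, and they depend bilinearly on $(\alpha,\beta)$. By Hopf's lemma, this space has dimension $e\ge k+l-1\ge1$. Lemma 7 now gives
$$\sum_\xi\operatorname{Rank}\hat\Phi(\xi)\ge|Y|\ge\frac{(e+1)|G|}{|S|+h_G(|S|)}\ge\frac{(k+l)|G|}{|S|+h_G(|S|)}.$$

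*Case 2: $\alpha_0^T\Phi(x)\beta_0=0$ for all $x$, for some nonzero $\alpha_0,\beta_0$.* Define
$$\mathcal L=\{\alpha:\alpha^T\Phi(x)\beta_0=0\text{ for all }x\},$$
$$\mathcal R=\{\beta:\alpha^T\Phi(x)\beta=0\text{ for all }x\text{ and all }\alpha\in\mathcal L\}.$$
Both subspaces are nonzero, and both are proper by nondegeneracy. Since $\beta_0\in\mathcal R$, the space $\mathcal L$ consists exactly of the vectors $\alpha$ with $\alpha^T\Phi(x)\mathcal R=0$ for all $x$.

Choose a column basis that begins with a basis of $\mathcal R$, and a row basis that ends with a basis of $\mathcal L$. Then
$$\Phi(x)=\begin{pmatrix}\Phi_1(x)&*\\0&\Phi_2(x)\end{pmatrix},$$
where $\Phi_i$ has size $l_i\times k_i$ with $k_i,l_i\ge1$, $k_1+k_2=k$ and $l_1+l_2=l$.

Both diagonal blocks are nondegenerate. A common right null vector of $\Phi_1$, or a common left null vector of $\Phi_2$, gives one for $\Phi$ and so is zero. A common left null vector of $\Phi_1$ lies both in $\mathcal L$ and in its chosen complement, so it is zero. The same argument with $\mathcal R$ handles the right null vectors of $\Phi_2$.

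Each $\hat\Phi(\xi)$ has the same block triangular form, so
$$\operatorname{Rank}\hat\Phi(\xi)\ge\operatorname{Rank}\hat\Phi_1(\xi)+\operatorname{Rank}\hat\Phi_2(\xi).$$
Both blocks vanish outside $S$. Adding the inequalities (5) for $\Phi_1$ and $\Phi_2$ proves (5) for $\Phi$. ∎

## Appendix B: Uncertainty principles with memory

Let $r=\operatorname{Rank}(\rho_{AB})$ and $k=\operatorname{Rank}(\rho_B)$. Purify $\rho_{AB}$ with an $r$-dimensional system $E$. The Schmidt decomposition across $AE:B$ has the form $\sum_{i=1}^k\sqrt{\lambda_i}\,J|i\rangle\otimes|i\rangle_B$, where all $\lambda_i>0$ and $J:\mathbb C^k\to\mathcal H_A\otimes\mathcal H_E$ is an isometry. For every operator $O$ on $A$,
$$\operatorname{Tr}_A[(O\otimes I)\rho_{AB}]=\sum_{i,i'}\sqrt{\lambda_i\lambda_{i'}}\,\langle i'|J^\dagger(O\otimes I_E)J|i\rangle\,|i\rangle\langle i'|. \tag{B1}$$
In particular, the left side vanishes exactly when $J^\dagger(O\otimes I_E)J$ does.

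**Theorems 1 and 2 (lower bounds restated).** We have $r/k\ge2N/(\chi+h(\chi))$ for $\chi=\chi_P$, and also for $\chi=\chi_W$ when $d$ is odd.

*Proof.* Let $\Theta=I$ in the Pauli case and $\Theta=T(0)$ in the Wigner case. Define the $kN\times kN$ matrices
$$\Phi(x)=J^\dagger\big(w(x)\Theta\otimes I_E\big)J\otimes\overline{w(x)},\qquad x\in V^n. \tag{B2}$$
By (B1), the support of $\Phi$ is $\operatorname{Supp}(\Xi)$ in the Pauli case and $2\operatorname{Supp}(W)$ in the Wigner case. In both cases it has $\chi$ elements.

We check that $\Phi$ is nondegenerate. Since $\overline{w(x)}$ is invertible, a common null vector on either side is annihilated by every $J^\dagger(w(x)\Theta\otimes I_E)J\otimes I$. The operators $w(x)\Theta$ span all operators on $A$, including the identity. So the vector is zero.

Next consider
$$\pi(x)=w(x)\otimes I_E\otimes\overline{w(x)}.$$
The phases in the multiplication rule cancel between the first and last factors. Hence $\pi$ is a unitary representation of the abelian group $V^n$ on a space of dimension $N^2r$. Write $\pi(x)=\sum_\xi\xi(x)Q_\xi$ with mutually orthogonal projectors $Q_\xi$. Then
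$$\hat\Phi(\xi)=(J^\dagger\otimes I)\,Q_\xi\,\big((\Theta\otimes I_E)J\otimes I\big),\qquad\text{so}\qquad\sum_\xi\operatorname{Rank}\hat\Phi(\xi)\le N^2r. \tag{B3}$$
Theorem 4 with $|G|=N^2$ gives
$$N^2r\ge\frac{2kN\cdot N^2}{\chi+h(\chi)},$$
which is the claim. The entropic form follows from (2). ∎

**Proposition 3 (lower bounds restated).** For odd $d$, the inequalities (4) hold.

*Proof.* As $O$ ranges over the operators on $B$, the functions $x\mapsto\operatorname{Tr}[O\,\Xi(x)]$ form a space of dimension $R$. They vanish outside $\operatorname{Supp}(\Xi)$. By symplectic Fourier inversion, they are combinations of the $\chi_W$ characters indexed by $\operatorname{Supp}(W)$. Lemma 7 therefore applies with $e\ge R\ge1$. ∎

## Appendix C: Exact trade-offs

**Theorem 5 (restated).** In the stated ranges, $s(\chi)=\log\big(N/(cd^j)\big)$, where $c=1$ if $d=2$.

*Proof.* The difference-set state with $|C|=cd^j$ attains this value and has Pauli rank $(2c-1)d^j\le\chi$.

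For the lower bound, let $S=\operatorname{Supp}(\Xi)$, with $|S|\le\chi<d^{j+1}$. We find a large subspace that meets $S$ in few points, by a counting argument of Bose–Burton type [20].

A uniformly random subspace of $V^n$ of codimension $j+1$ contains a given nonzero vector with probability less than $d^{-j-1}$. So some such subspace $U_0$ satisfies $U_0\cap S=\{0\}$. There are $L=1+d+\dots+d^j$ subspaces $U\supset U_0$ of codimension $j$, and each point of $S\setminus\{0\}$ lies in exactly one of them.

If $d=2$, then $|S|-1<L$, so some $U$ has $|S\cap U|=1$. If $d$ is odd, then $|S|-1<2cL$, so some $U$ contains fewer than $2c$ nonzero points of $S$. Their number is even because $S=-S$. In both cases
$$|S\cap U|\le2c-1<d,\qquad\text{and so}\qquad h_U(|S\cap U|)=1.$$

Restrict the function (B2), with $\Theta=I$, to $U$. It remains nondegenerate because $\Phi(0)=I$. The bound (B3) also holds for the restriction, using the spectral projectors of $\pi|_U$. Theorem 4 with $|U|=N^2/d^j$ gives
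$$N^2r\ge\frac{2kN\cdot N^2/d^j}{2c}.$$
Thus $r/k\ge N/(cd^j)$, and (2) completes the proof. ∎

**Proposition 6 (restated).** For $0\in S=-S\subseteq V^n$, the identity (7) holds.

*Proof.* Suppose that $\operatorname{Supp}(\Xi)\subseteq S$. Assign to each $x\in V^n$ the range of $(w(x)\otimes I_E)J$. These are $k$-dimensional subspaces of a space of dimension $Nr$. By (B1), the subspaces at $x$ and $y$ are orthogonal whenever $x-y\notin S$. Hence $\xi_f(\Gamma_S)\le Nr/k$.

Conversely, let $J_x:\mathbb C^k\to\mathbb C^m$ be isometries with $J_x^\dagger J_y=0$ whenever $x-y\notin S$. Take $\mathcal H_B=\mathbb C^{V^n}\otimes\mathbb C^k$ and $M=\sum_xw(x)\otimes|x\rangle\otimes J_x^\dagger$. Define
$$\rho_{AB}\propto MM^\dagger=\sum_{x,y}w(x)w(y)^\dagger\otimes|x\rangle\langle y|\otimes J_x^\dagger J_y.$$
Its Pauli support lies in $S$. Its rank is at most $Nm$, the dimension of the domain of $M$. Its marginal $\rho_B$ is maximally mixed, of rank $N^2k$. The rank ratio is therefore at most $m/(Nk)$, and taking the infimum over all such isometries proves (7). ∎
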